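# The Two-Point Step in Model-Based Iterative Hard Thresholding: Restricted Isometry Threshold 1/3 over All Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

Model-Based Adaptive Iterative Hard Thresholding (MAIHT), proposed for volcano-seismic sensor networks, takes its step size from the two-point rule of Barzilai and Borwein. Without thresholding, this rule converges on every strictly convex quadratic. This paper asks how much ill-conditioning it tolerates once an exact model projection is inserted and no line search is used. Let $\delta$ be the third-order restricted isometry constant, and let the signal lie in the model. The contribution has two parts. First, over the class of all closed unions of subspaces, the threshold is exactly $1/3$. Below it, recovery is linear and stable under noise. Above it, recovery can fail on a model made of two lines. The normalized steepest descent step, also without line search, has threshold only $1/5$ over the same class. Second, for sparse and tree-sparse models, recovery holds for $\delta\le 2/5$ and can fail for every $\delta>1/2$. The interval between these two values remains open.

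## 1. Introduction

Iterative hard thresholding (IHT) alternates a gradient step with a projection onto a signal model [2, 3]. Its guarantees are expressed through the restricted isometry property (RIP) with constant $\delta$. For unions of subspaces, Blumensath [4] proved recovery for $\delta<1/5$ with a second-order RIP. A bound of Traonmilin et al. [5] gives $\delta<1/2$ under a stronger form of the RIP. For sparse vectors, Zhao and Luo [6] reached $(\sqrt5-1)/2$ at third order. These results use a constant step matched to the scale of the measurement matrix.

Adaptive steps remove this tuning. The normalized step of [7] is a steepest descent step on the current support, and Kyrillidis and Cevher [8] analyzed it for $\delta<1/5$. The MAIHT paper [1] argues that steepest descent is too sensitive to ill-conditioning and substitutes the two-point step [9]. Its Theorem 5 states an error bound for $\delta<0.15$.

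Two difficulties arise in assessing this substitution. First, the known convergence theory of the two-point step [10], including the recent sharp rates and Lyapunov functions of Yang and Yuan [11, 12], concerns unconstrained quadratics. Even a projection onto a box can make the method cycle [13].

Second, the argument of [1] uses only the fact that the step $\mu$ lies between $1/(1+\delta)$ and $1/(1-\delta)$. This bounds the restricted norm of $I-\mu\Phi^T\Phi$ by $2\delta/(1-\delta)$, which is twice the value used in inequality (31) of [1]. With that correction, the argument gives $\delta<1/5$ for general models. For sparse models, the golden-ratio thresholding bound of [6] raises this to $\sqrt5-2\approx0.236$. An argument of this kind cannot distinguish the two-point step from the step it replaces.

In this paper, the two-point rule itself enters the analysis. A long step can amplify the high-curvature part of the error. That part then dominates the displacement and forces a short step next, unless the low-curvature part also moved substantially. Section 2 turns this observation into a Lyapunov function and proves recovery for $\delta<1/3$. Section 3 reaches $2/5$ for coordinate models. Section 4 gives the counterexamples. I know of no earlier determination of this threshold.

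## 2. The Two-Point Step on a Union of Subspaces

**(A) Overview of the Iteration.** A *model* is a closed union $\mathcal M\subset\mathbb R^N$ of linear subspaces. The data are $y=\Phi x^*+\xi$ with $x^*\in\mathcal M$. All norms are Euclidean. We say that $\Phi$ has the RIP with constant $\delta\in(0,1)$ if

$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2\qquad\text{for all }v\in\mathcal M+\mathcal M+\mathcal M. \tag{1}$$

For $K$-sparse vectors this is the usual RIP of order $3K$. The iteration is as follows.

1. Choose $x_0\in\mathcal M$ and $\mu_0\in[\frac1{1+\delta},\frac1{1-\delta}]$. For example, take $\mu_0=\|v\|^2/\|\Phi v\|^2$ for any nonzero $v\in\mathcal M$, which requires no knowledge of $\delta$.
2. Let $x_{k+1}$ be any point of $\mathcal M$ nearest to $z_k=x_k+\mu_k\Phi^T(y-\Phi x_k)$.
3. Set $\mu_{k+1}=\|x_{k+1}-x_k\|^2/\|\Phi(x_{k+1}-x_k)\|^2$. If $x_{k+1}=x_k$, keep $\mu_{k+1}=\mu_k$.

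This is the iteration (14), (22) analyzed in [1], with projection onto the model. The additional least-squares stage in the pseudocode of [1] is not considered. The projection is assumed exact; for trees it can be computed by dynamic programming [14].

**(B) Error Bound Analysis.**

**Theorem 1.** *If (1) holds with $\delta<1/3$, then for every model, every $x^*\in\mathcal M$ and every $k\ge0$,*

$$\|x_k-x^*\|\le 2\Big(\frac{4\delta}{1+\delta}\Big)^k\|x_0-x^*\|+\frac{10}{1-3\delta}\|\xi\|. \tag{2}$$

*Proof.* We first describe one step in a form valid for every $\delta$. Divide $\Phi$, $y$ and $\xi$ by $\sqrt{1-\delta}$ and rescale $\mu_0$ accordingly. The iterates do not change. The bounds in (1) become $1$ and $\kappa=(1+\delta)/(1-\delta)$, and every $\mu_k$ lies in $[1/\kappa,1]$. Let $\varepsilon=\sqrt{1+\delta}\,\|\xi\|/(1-\delta)$, computed with the original $\xi$.

Drop the index $k$, and mark quantities at time $k+1$ by a prime. Define $\tau\in[0,1]$ by $\mu=(1-\tau)/\kappa+\tau$, and put

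$$r=1-\mu=(1-1/\kappa)(1-\tau),\qquad s=\kappa\mu-1=(\kappa-1)\tau .$$

Let $e=x-x^*$. Let $W$ be a subspace of $\mathcal M+\mathcal M+\mathcal M$ containing $x,x',x^*$, and let $A$ be the compression of $\Phi^T\Phi$ to $W$. Then $I\preceq A\preceq\kappa I$. Following the standard dilation of a positive contraction to a projection, set

$$L=\Big(\frac{\kappa I-A}{\kappa-1}\Big)^{1/2},\qquad H=\Big(\frac{A-I}{\kappa-1}\Big)^{1/2},\qquad Jv=(Lv,Hv)\in W\oplus W .$$

Since $L^2+H^2=I$, the map $J$ is an isometry. Also $A=L^2+\kappa H^2$.

For $v=(v_1,v_2)\in W\oplus W$, write $v_L=(v_1,0)$ and $v_H=(0,v_2)$. Put $p=(Je)_L$ and $q=(Je)_H$. Then

$$\|p\|^2=\frac{\kappa\|e\|^2-\|\Phi e\|^2}{\kappa-1},\qquad \|q\|^2=\frac{\|\Phi e\|^2-\|e\|^2}{\kappa-1}.$$

These norms do not depend on $W$, so $W$ may be chosen anew at each step. Finally, define

$$w=rp-sq,\qquad n=w-Je',\qquad d=J(e'-e).$$

One lemma is needed.

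**Lemma 2.** *With $\theta=s/(1+s)$,*

$$\|n\|\le\|w\|+2\varepsilon,\qquad \|e'\|\le2\|w\|+2\varepsilon, \tag{3}$$

$$\kappa\tau'\|d_H\|^2=(1-\tau')\|d_L\|^2, \tag{4}$$

$$\tau'^2\|q'\|^2\le\|n_H\|^2+\theta^2\|d_L\|^2. \tag{5}$$

*Proof of Lemma 2.* Let $\zeta$ be the orthogonal projection of $\mu\Phi^T\xi$ onto $W$, so that $\|\zeta\|\le\varepsilon$. Since $I-\mu A=rL^2-sH^2$, the projection of $z-x^*$ onto $W$ is $J^T(w+J\zeta)$. The inequality $\|z-x'\|\le\|z-x^*\|$ therefore reads
$$\|e'\|^2\le2\langle Je',w+J\zeta\rangle .$$
Equivalently, $\|Je'-w-J\zeta\|\le\|w+J\zeta\|$, which gives (3).

The two-point rule says that $\mu'(\|d_L\|^2+\kappa\|d_H\|^2)=\|d_L\|^2+\|d_H\|^2$. This is (4), and it also holds when $d=0$.

From $q'=-sq-n_H$ and $d_H=-(1+s)q-n_H$ we obtain $q'=\theta d_H-(1-\theta)n_H$. By (4),
$$\tau'\|q'\|\le\sqrt{\tau'}\,\|n_H\|+\sqrt{1-\tau'}\;\theta\|d_L\|.$$
The Cauchy–Schwarz inequality gives (5). ∎

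Now let $\delta<1/3$, so that $\kappa<2$. Put $\rho=2(1-1/\kappa)=4\delta/(1+\delta)<1$. Then $2r=\rho(1-\tau)$, $s\le\rho\tau$ and $\theta\le1/2$. The Lyapunov function is

$$U=\|p\|^2+2\tau^2\|q\|^2 .$$

Let $h=rp+n_L$. Since $p'=rp-n_L$, the parallelogram identity gives

$$\|p'\|^2=2r^2\|p\|^2+2\|n_L\|^2-\|h\|^2. \tag{6}$$

Moreover, $d_L=-(1-2r)p-h$ and
$$0\le\theta(1-2r)\le\theta(1-r)=s/\kappa=\rho\tau/2 .$$
Hence

$$2\theta^2\|d_L\|^2\le\tfrac12\big(\rho\tau\|p\|+\|h\|\big)^2\le\rho^2\tau^2\|p\|^2+\|h\|^2. \tag{7}$$

When (5), (6) and (7) are combined, the terms $\|h\|^2$ cancel:

$$U'\le(2r^2+\rho^2\tau^2)\|p\|^2+2\|n\|^2 .$$

We have $\|w\|^2=r^2\|p\|^2+s^2\|q\|^2\le\rho^2U/2$. Using (3),

$$\begin{aligned}
U'&\le\rho^2\big((1-\tau)^2+\tau^2\big)\|p\|^2+2\rho^2\tau^2\|q\|^2+8\varepsilon\|w\|+8\varepsilon^2\\
&\le\big(\rho\sqrt U+2\sqrt2\,\varepsilon\big)^2 .
\end{aligned}$$

Since $U_0\le2\|e_0\|^2$, iteration yields
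$$\sqrt{U_k}\le\sqrt2\,\rho^k\|e_0\|+\frac{2\sqrt2\,\varepsilon}{1-\rho}.$$
By (3) again,

$$\|e_{k+1}\|\le\sqrt2\,\rho\sqrt{U_k}+2\varepsilon\le2\rho^{k+1}\|e_0\|+2\varepsilon\,\frac{1+5\delta}{1-3\delta}.$$

In terms of the original noise, $\varepsilon\le\sqrt3\|\xi\|$. Also $2\sqrt3(1+5\delta)<10$, which proves (2). ∎

At $\delta=0.15$ the factor in (2) is about $0.52$, slightly above the factor $1/2$ stated in [1]. The gain is in the range of $\delta$.

## 3. Sparse and Tree-Sparse Models

A *coordinate model* is a union $\bigcup_{S\in\mathcal S}\mathbb R^S$ over a family $\mathcal S$ of supports. Sparse vectors, block-sparse vectors and the rooted wavelet trees of [1, 3] are examples. For such models the constant $1/3$ can be exceeded.

**Theorem 3.** *Let $\mathcal M$ be a coordinate model, let $x^*\in\mathcal M$, and suppose (1) holds with $\delta\le2/5$. There is an absolute constant $C$ such that, for all $k\ge0$,*

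$$\|x_k-x^*\|\le C\big(0.997^k\|x_0-x^*\|+\|\xi\|\big).$$

*Proof.* We may take $\delta=2/5$. In the notation of Section 2,
$$\kappa=\tfrac73,\qquad r=\tfrac47(1-\tau),\qquad s=\tfrac43\tau .$$
Choose $S,S',S^*\in\mathcal S$ containing the supports of $x,x',x^*$, respectively, and let $W=\mathbb R^{S\cup S'\cup S^*}$.

*Step 1: thresholding as a linear map.* Let $P$ and $\Pi$ be the orthogonal projections of $W\oplus W$ onto the mutually orthogonal subspaces $J\mathbb R^{S^*}$ and $J\mathbb R^{S'\setminus S^*}$. Let $Q=I-P$.

Since $x'$ is a nearest point, $x'=z_{S'}$ and $\|z_{S^*\setminus S'}\|\le\|z_{S'\setminus S^*}\|$. Hence there is a linear map $T$ of norm at most one, from the range of $\Pi$ to the range of $P$, that sends $Jz_{S'\setminus S^*}$ to $-Jz_{S^*\setminus S'}$. We have
$$e'=(z_{S^*}-x^*)+z_{S'\setminus S^*}-z_{S^*\setminus S'},$$
and therefore

$$Je'=G(w+J\zeta),\qquad G=P+\Pi+T\Pi. \tag{8}$$

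The map $G$ depends on the current step and is held fixed throughout the estimates for that step. Write $\gamma=(1+\sqrt5)/2$. The first bound in the next lemma is the golden-ratio bound used in [6].

**Lemma 4.** *For $v\in W\oplus W$:*

*(i) $\|Gv\|\le\gamma\|v\|$ and $\|v-Gv\|\le\|Qv\|$.*

*(ii) If $v=v_L$, then $\|Q(Gv)_H\|^2\le\frac{13}{24}\|v\|^2$.*

*(iii) If $v=v_H$, then $Z=Q(Gv)_H$ satisfies $\|Z\|^2\le\frac32\langle Z,Qv\rangle$.*

*Proof of Lemma 4.* Decompose $v$ orthogonally as $\Pi v+Pv+v_o$, and put $a=\|\Pi v\|$ and $b=\|Pv\|$. For any vector $m$, write $\tilde m=m_L-m_H$. Then $\|\tilde m\|=\|m\|$ and $2m_H=m-\tilde m$.

(i) We have $\|Gv\|^2\le a^2+(a+b)^2\le\gamma^2(a^2+b^2)$. Also $v-Gv=v_o-T\Pi v$ is an orthogonal sum, of squared norm at most $\|v_o\|^2+a^2=\|Qv\|^2$.

(ii) Let $m=\frac23v-Gv$, so that $(Gv)_H=-m_H$. Then $Qm=\frac23v_o-\frac13\Pi v$ and $Pm=-\frac13Pv-T\Pi v$. Thus

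$$3\|Qm\|^2+\|Pm\|^2\le\tfrac43\|v_o\|^2+\tfrac13a^2+\big(a+\tfrac b3\big)^2\le\tfrac{13}9\|v\|^2 .$$

By Cauchy–Schwarz,

$$4\|Qm_H\|^2\le(\|Qm\|+\|m\|)^2\le\tfrac32\big(2\|Qm\|^2+\|m\|^2\big)\le\tfrac{13}6\|v\|^2 .$$

(iii) Let $m=v-Gv$. Then $Qm=v_o$, and $\|m\|\le\|Qv\|$ by (i). Therefore

$$Z-\tfrac34Qv=\tfrac14(\Pi v-v_o)+\tfrac12Q\tilde m$$

has norm at most $\frac34\|Qv\|$. Squaring gives the claim. ∎

*Step 2: the Lyapunov function.* Put $Y=Qq$. Then
$$\|Y\|^2=\|q\|^2-\frac{\|(\Phi^T\Phi e-e)_{S^*}\|^2}{(\kappa-1)^2},$$
so $\|Y\|$ is independent of $W$. Define

$$V=\alpha(\tau)\|p\|+\sqrt\kappa\,\tau\|Y\|,\qquad \alpha(\tau)=1-0.66\,\tau .$$

We will prove

$$V'\le0.997\,V+5\varepsilon. \tag{9}$$

Write $t=\tau'$, $g=(Gp)_L$, $Z=Q(Gq)_H$ and $f=GJ\zeta$. Note that $\|f\|\le\gamma\varepsilon$. By (8),

$$p'=rg-s(Gq)_L+f_L,\qquad Y'=Y^\circ-sZ,\qquad Y^\circ=rQ(Gp)_H+Qf_H .$$

Lemma 4(i) gives $\|(Gq)_L\|=\|(q-Gq)_L\|\le\|Y\|$.

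Let $h=Y+sZ=Y^\circ-Qd_H$. Lemma 4(iii) gives $\langle Z,h\rangle\ge(s+\frac23)\|Z\|^2$. Consequently,

$$\Big\|sZ-\frac\vartheta2h\Big\|\le\frac\vartheta2\|h\|,\qquad \vartheta=\frac{s}{s+2/3}=\frac{2\tau}{1+2\tau}.$$

Since
$$Y'=\Big(1-\frac\vartheta2\Big)Y^\circ+\frac\vartheta2Qd_H-\Big(sZ-\frac\vartheta2h\Big),$$
it follows that $\|Y'\|\le\|Y^\circ\|+\vartheta\|d_H\|$.

Now apply the two-point identity (4). With $c=\vartheta\sqrt{t(1-t)}$,

$$V'\le\alpha(t)\|p'\|+c\|p'-p\|+\sqrt\kappa\,t\|Y^\circ\| .$$

By Lemma 4(ii) and the formula for $p'$,

$$V'\le B+(\alpha(t)+c)\,s\|Y\|+(\alpha(t)+c+\sqrt\kappa)\gamma\varepsilon, \tag{10}$$

where

$$B=\alpha(t)r\|g\|+c\|p-rg\|+\sqrt{91/72}\;tr\|p\| .$$

*Step 3: the last two terms of (10).* Since $\vartheta\le2/3$,

$$\alpha(t)+c\le0.67+0.33(1-2t)+\tfrac13\cdot2\sqrt{t(1-t)}\le0.67+\sqrt{0.33^2+1/9}<1.14 .$$

As $\frac43\cdot1.14<0.997\sqrt{7/3}$, the second term of (10) is at most $0.997\sqrt\kappa\,\tau\|Y\|$. The third is at most $5\varepsilon$.

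*Step 4: the term $B$.* Lemma 4(i) gives $\|g\|\le\gamma\|p\|$ and $\|p-g\|\le\|p\|$. The latter implies $\|p-rg\|^2+r(1-r)\|g\|^2\le\|p\|^2$. By Cauchy–Schwarz,

$$\|p-rg\|+r\|g\|\le(1-r)^{-1/2}\|p\| .$$

Because $c\le\tau/(1+2\tau)\le1/3<\alpha(t)$, we obtain

$$B\le\Big[r\big(\gamma\alpha(t)+\sqrt{91/72}\,t\big)+c\big((1-r)^{-1/2}-\gamma r\big)\Big]\|p\|. \tag{11}$$

Put $\sigma=1-\tau$. The first summand in the bracket is affine in $t$. Evaluating it at $t=0$ and $t=1$ bounds it by $0.957\sigma$.

For the second summand, note that $(1-r)^{-1/2}\le1+r/2+3r^2/4$ on $[0,4/7]$. It suffices to check this at $r=4/7$, because the power series of the left side has positive coefficients. Hence

$$(1-r)^{-1/2}-\gamma r\le E:=1-0.638\sigma+0.245\sigma^2,\qquad E>0 .$$

A direct calculation gives

$$\frac{\tau E}{1+2\tau}-\frac\tau3=\sigma\,\frac{\tau(0.821-0.735\tau)}{3(1+2\tau)}\le0.04\,\sigma .$$

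The last inequality follows from $0.735\tau^2-0.581\tau+0.12\ge0$, and this quadratic has negative discriminant. Thus

$$B\le(0.997\sigma+\tau/3)\|p\|\le0.997\,\alpha(\tau)\|p\| ,$$

which proves (9).

*Step 5: recovering the error.* By (8) and Lemma 4(i),
$$\|n\|\le\|Qw\|+\gamma\varepsilon\le r\|p\|+s\|Y\|+2\varepsilon\le V+2\varepsilon .$$
Also $\|p\|\le3V$. Both $\|p'\|$ and $\|d_L\|$ are at most $\|p\|+\|n\|$, and (5) gives $\tau'\|q'\|\le\|n\|+\|d_L\|$.

Hence $\|w'\|\le C_1(V+\varepsilon)$ for an absolute constant $C_1$. By (3),
$$\|e_{k+2}\|\le2C_1(V_k+\varepsilon)+2\varepsilon .$$
Finally, $V_0\le2\|e_0\|$, and (3) gives $\|e_1\|\le3\|e_0\|+2\varepsilon$. Iterating (9) completes the proof. ∎

## 4. Worst-Case Examples and Discussion

The examples are written in the normalization of Section 2. Multiplying $\Phi$ and $\xi$ by $\sqrt{1-\delta}$, and dividing the steps by $1-\delta$, restores (1). Spurious fixed points were used for lower bounds on constant-step thresholding by Liu and Barber [15]. In parts (A) and (C), the fixed point is reached from $x_0=0$ and the adaptive rule sustains it.

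**(A) Sharpness of Theorem 1.**

**Theorem 5.** *Start from $x_0=0$ with any $\mu_0>0$.*

*(i) For every $\delta>1/3$ there is a noiseless instance satisfying (1), on a union of two lines, for which the iterates are eventually constant and different from $x^*$.*

*(ii) For every $\delta\in(0,1/3)$ there is a noisy instance satisfying (1), on a union of two lines, for which $\|x_k-x^*\|=\sqrt{1-\delta}\,\|\xi\|/(1-3\delta)>0$ for all $k\ge2$.*

*Proof.* Take $\Phi=\operatorname{diag}(1,\sqrt\kappa)$, $x^*=(a,1)$ and $\xi=(-b,0)$, where $a>0$ and $0\le b\le a$. Let $\mathcal M$ be the union of $\ell=\operatorname{span}(0,1)$ and $\operatorname{span}(x^*)$. The point $\bar z=((a-b)/\kappa,\,1)$ is strictly nearer to $\ell$ than to the other line exactly when

$$(a-b)\big(1+\sqrt{1+a^2}\big)<\kappa a. \tag{12}$$

Assume (12). We have $z_0=\mu_0\kappa\bar z$, so $x_1$ is a nonzero point of $\ell$. Any nonzero displacement along $\ell$ produces the step $1/\kappa$. From any point of $\ell$, that step produces $z=\bar z$. Hence $x_k=(0,1)$ for all $k\ge2$, with error $a$.

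If $\kappa>2$, then (12) holds for $b=0$ and small $a$, which proves (i).

If $\kappa<2$, then (12) holds for $b=(2-\kappa)a$ and small $a$. The original noise norm is then $\sqrt{1-\delta}\,b=(1-3\delta)a/\sqrt{1-\delta}$, which proves (ii). ∎

Thus the threshold in Theorem 1 is exact, and its noise coefficient is optimal up to an absolute factor.

The same example defeats every rule of the form $\mu_k=\|v\|^2/\|\Phi v\|^2$, $k\ge1$, with $v$ a nonzero vector in the span of $x_0,\dots,x_k$. Over the class of all models, no such rule has a larger threshold than the two-point rule.

**(B) Comparison with the Normalized Step.** The normalized step is $\mu_k=\|v\|^2/\|\Phi v\|^2$, where $v$ is the projection of $\Phi^T(y-\Phi x_k)$ onto a model subspace containing $x_k$. If this projection vanishes, use any nonzero vector of the subspace. We consider the step without the backtracking safeguard of [7].

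By (3) and $\|w\|\le(\kappa-1)\|e\|$, it recovers every $x^*\in\mathcal M$ from noiseless data when $\delta<1/5$. This is the argument of [8]. Over all models it cannot be improved.

**Theorem 6.** *For every $\delta\in(1/5,1/3)$ there is a noiseless instance satisfying (1), on a union of three lines, for which the normalized iteration from $x_0=0$, $\mu_0=1/(1-\delta)$ enters a cycle of period two. On the same instance the two-point iteration converges to $x^*$.*

*Proof.* Here $3/2<\kappa<2$. Take $\Phi=\operatorname{diag}(1,\sqrt\kappa)$, the lines $\ell_j=\operatorname{span}(1,ja)$ for $j=0,1,2$, and $x^*=(1,a)$, with $a>0$ small.

At any point of $\ell_0$, including $x_0$, the step is $1$ and $z=(1,\kappa a)$. Since $\kappa>3/2$, the nearest line is $\ell_2$. The next iterate is a point $(1+O(a^2))(1,2a)$ that does not depend on the starting point in $\ell_0$.

On $\ell_2$ the step is $1+O(a^2)$, so
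$$z=\big(1+O(a^2),\ (2-\kappa)a+O(a^3)\big).$$
Since $0<2-\kappa<1/2$, the nearest line is $\ell_0$. The iterates therefore alternate between two points. The last assertion is Theorem 1. ∎

**(C) An Obstruction for Sparse and Tree Models.**

**Theorem 7.** *Let $K\ge2$. Let $\mathcal M$ consist of the $K$-sparse vectors in $\mathbb R^N$ with $N>K$, or of the vectors supported on rooted $K$-node subtrees of a sufficiently deep complete binary tree. For every $\delta>1/2$ there is a noiseless instance satisfying (1) on which the two-point iteration from $x_0=0$, $\mu_0=1/(1+\delta)$ does not converge to $x^*$.*

*Proof.* Here $\kappa>3$. Choose a set $S_0$ of $K-1$ indices and two further indices $i,j$ such that $S_0\cup\{i\}$ and $S_0\cup\{j\}$ are model supports. Let $u_0$ be the indicator of $S_0$ scaled to unit norm, and let $u_i,u_j$ be the coordinate vectors. Choose $R\ge\sqrt K$ so large that

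$$\beta=\frac{2+R^{-2}}{\kappa-1}<1 .$$

Define $v=-u_0/R+u_i-u_j$ and

$$\Phi^T\Phi=\kappa I-(\kappa-1)\frac{vv^T}{\|v\|^2},\qquad \bar x=Ru_0+u_i,\qquad x^*=(R+R^{-1})u_0+(1+\beta)u_j .$$

The eigenvalues of $\Phi^T\Phi$ are $1$ and $\kappa$. Since $\langle v,\bar x\rangle=0$ and $\bar x-x^*=v-\beta u_j$,

$$\Phi^T\Phi\bar x=\kappa\bar x,\qquad \Phi^T\Phi(\bar x-x^*)=-\kappa\beta u_j .$$

Consequently, the step $1/\kappa$ gives $z=\bar x+\beta u_j$ both from $0$ and from $\bar x$. The $K$ largest entries of this vector are those of $\bar x$. So $x_1=\bar x$, $\mu_1=1/\kappa$, and $x_k=\bar x\ne x^*$ for all $k\ge1$. ∎

## 5. Conclusion and Perspectives

With exact projections, a third-order RIP and no line search, the two-point step has recovery threshold exactly $1/3$ over all closed unions of subspaces. The normalized step has threshold exactly $1/5$ over the same class. In this worst-case sense, the substitution made in MAIHT gives a strict improvement. The examples do not establish such a separation within the tree model itself.

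For sparse and tree-sparse models, the threshold of the two-point step lies in $[2/5,1/2]$. I expect the value to be $1/2$, but have not proved it. The effect of inexact tree projections is also left for future work.
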